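\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Independence in Stationary Mixing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for bandits with $\varphi$-mixing arms ignore some rewards so that the others become nearly independent. We ask whether the kept rewards can be made \emph{exactly} i.i.d., with the stationary law of the arm. The agent knows only an upper bound on the mixing coefficients and a positive lower bound on the probabilities of the $d+1$ reward values. We show that this is possible for every mixing rate. However, unless the bound on the coefficients eventually vanishes, the number of pulls needed to keep two rewards has infinite mean. This holds even when the arm happens to be i.i.d., and even in the restless case. For positive summable rates we find the optimal tail: keeping $n$ rewards takes more than $t$ pulls with probability of order $\kappa_n/t$, where $\kappa_n=n$ for two reward values, $n\log n$ for three, and $n^{d/2}$ for more. As a consequence, UCB can be fed exactly i.i.d.\ rewards from mixing arms, but it then loses its logarithmic regret.
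\end{abstract}

\section{Introduction}

\paragraph{Independence by ignoring rewards.}
Audiffren and Ralaivola~\cite{AR14} study bandits whose arms are stationary $\varphi$-mixing processes with finitely many values. Their agent discards blocks of rewards to weaken the dependence among the others, which adds independence to the trade-off between exploration and exploitation. The independence obtained is approximate, as it is in the method of independent blocks~\cite{Yu94}. Later work on mixing bandits~\cite{AR15,GK19,ZBC19} also allows for the remaining dependence in its confidence bounds. Gr\"unew\"alder and Khaleghi~\cite{GK19} point out that sampling at data-dependent times can even destroy mixing.

We ask whether data-dependent times can instead remove the dependence altogether, and how many rewards must then be ignored. A rule that does this lets any procedure designed for i.i.d.\ data run on a mixing arm with exactly the same law. The difficulty is that the law of the arm is unknown and ranges over an infinite-dimensional class.

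\paragraph{Markov and independent inputs.}
The closest results concern finite Markov chains. An unknown irreducible chain on a known finite state space can be stopped at an exactly stationary state, in finite expected time~\cite{AGT92,LW95,PW98}. Repeating this gives i.i.d.\ samples. These methods use the regeneration of the chain at its visits to a state, which a mixing arm need not offer.

Bernoulli factories turn i.i.d.\ coins of unknown bias $p$ into a coin of bias $f(p)$. Keane and O'Brien~\cite{KO94} determined when this is possible. For $f$ with values in $(0,1)$ on a closed subinterval of $(0,1)$, Nacu and Peres~\cite{NP05} obtained running-time tails $O(1/t)$ if $f$ is $C^2$, and exponential tails if $f$ is analytic. We borrow from both papers. With mixing input the conclusion changes: the tail $1/t$ is optimal already for $f(p)=p^2$.

\paragraph{Contributions and structure of the paper.}
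Section~\ref{sec:overview} defines exact rules. Section~\ref{sec:rested} shows that they exist for every mixing rate and proves a lower bound on their waiting time. Section~\ref{sec:optimal} gives a rule that matches this bound, in both $t$ and $n$, when the coefficients are summable. It also derives the consequences for regret. Section~\ref{sec:restless} shows that the expected number of pulls remains infinite in the restless case, where waiting is free.

\section{Overview of the problem}
\label{sec:overview}

We first consider one arm. Its rewards take values in a set $\A$ of $d+1\ge2$ \emph{letters}. For a stationary law $P$ on $\A^{\mathbb Z}$, put
\[
\varphi_P(j)=\sup\big\{|P(A\mid B)-P(A)|:\ A\in\sigma(X_i,i\ge j),\ B\in\sigma(X_i,i\le0),\ P(B)>0\big\}.
\]

\begin{definition}[Class of arms]
Let $\varphi$ be a non-increasing sequence in $[0,1]$ that tends to $0$, and let $0<\eta<1/(d+1)$. Write $\cS_\eta$ for the set of probability vectors on $\A$ with all entries at least $\eta$. The class $\cP=\cP(\varphi,\eta)$ consists of the stationary laws $P$ with $\varphi_P\le\varphi$ whose one-dimensional marginal lies in $\cS_\eta$.
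\end{definition}

The class contains the i.i.d.\ law $P_p$ for each $p\in\cS_\eta$; we write $\E_p$ for its expectation. The agent may use i.i.d.\ uniform variables $U_0,U_1,\dots$, independent of the arm. We put $\F_t=\sigma(X_1,\dots,X_t,U_0,\dots,U_t)$.

\begin{definition}[Exact rule]
A \emph{rule} is a sequence of stopping times $1\le T_1<T_2<\cdots$. It keeps the rewards $Y_i=X_{T_i}$ and ignores the others. It is \emph{exact} if, under every $P\in\cP$, the $T_i$ are a.s.\ finite and the $Y_i$ are i.i.d.\ with the marginal law of $P$.
\end{definition}

Let $\tau$ be an a.s.\ finite stopping time. Splitting according to its value shows that
\begin{equation}
\label{eq:stop}
\text{given $\F_\tau$, the law of $(X_{\tau+i})_{i\ge j}$ is within $\varphi(j)$ of the stationary law}
\end{equation}
in total variation. In particular, if $\varphi(j)\le\eta/2$, any prescribed letter appears within the next $j$ steps with conditional probability at least $\eta/2$. It is therefore enough to \emph{compute} letters with the right joint law: having computed a letter, the rule keeps the next reward equal to it.

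We write $|\cdot|$ for the Euclidean norm and $e_a$ for the basis vectors of $\mathbb R^{\A}$. Positive constants $c,C$ may change from line to line and depend only on $d$ and $\eta$, unless stated otherwise. As in~\cite{AR14}, let $\Lambda=1+2\sum_{j\ge1}\varphi(j)$. The following conditional Hoeffding inequality is standard (compare~\cite{Rio00}); a proof is in the Appendix.

\begin{lemma}
\label{lem:hoeffding}
Suppose $\Lambda<\infty$. Let $P\in\cP$ have marginal $p$, let $\tau$ be an a.s.\ finite stopping time, let $m\ge\Lambda$, and put $S=\sum_{i=1}^m(e_{X_{\tau+i}}-p)$. Then, for all $b\in\mathbb R^{\A}$,
\[
\E\big[e^{\ip bS}\mid\F_\tau\big]\le e^{C\Lambda|b|+C\Lambda m|b|^2},
\qquad
\E\big[e^{c|S|^2/(\Lambda m)}\mid\F_\tau\big]\le2 .
\]
\end{lemma}

A \emph{histogram} is a vector $h\in\mathbb Z_{\ge0}^{\A}$ with sum $n$. For a probability vector $x$, put
\[
f_h(x)=\frac{n!}{\prod_a h_a!}\prod_a x_a^{h_a},\qquad z_h(x)=\sqrt n\,|x-h/n| .
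\]
Pinsker's inequality and Stirling's formula give, respectively,
\begin{equation}
\label{eq:multi}
f_h(x)\le f_h(h/n)\,e^{-z_h(x)^2/2},
\qquad
cn^{-d/2}\le f_h(h/n)\le Cn^{-d/2}\quad\text{if } h/n\in\cS_{\eta/4}.
\end{equation}
Derivatives of functions on the simplex are taken along vectors with zero sum. Finally, for $n\ge2$,
\[
\kappa_n=\begin{cases} n & \text{if } d=1,\\ n\log n & \text{if } d=2,\\ n^{d/2} & \text{if } d\ge3.\end{cases}
\]

\section{Exact Rules in the Rested Case}
\label{sec:rested}

\paragraph{Existence.}
A rested arm advances only when it is pulled, so $T_n$ is the number of pulls spent on $n$ kept rewards.

\begin{theorem}[Existence]
\label{th:exist}
An exact rule exists for every $\varphi$ and $\eta$. Moreover, any stopping times $T_1<\dots<T_n$ that meet the definition of exactness for the first $n$ rewards can be extended to an exact rule.
\end{theorem}

The proof carries the geometric mixture of Keane and O'Brien~\cite{KO94} over to the parameter space $\cP$.

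\begin{proof}
Enumerate the finite words as $w_1,w_2,\dots$ and use the metric $\sum_i2^{-i}|P(w_i)-P'(w_i)|$. The class $\cP$ is compact, because its defining inequalities can be tested on cylinder events.

Let $\tau$ be a stopping time that is a.s.\ finite throughout $\cP$, and let $E\in\F_\tau$. Then $P\mapsto P(E)$ is continuous. Indeed, it is the supremum over $t$ of the continuous functions $P(E,\tau\le t)$, and the same is true for the complement of $E$.

Suppose $T_1,\dots,T_n$ are given, with $n\ge0$ and $T_0=0$. Fix $y\in\A^n$ and let $E=\{(Y_1,\dots,Y_n)=y\}$, an event of probability at least $\eta^n$. After time $T_n$, skip $m$ rewards and read $m$ more. Let $\widehat P_m$ be an element of $\cP$ closest to the observed word frequencies. Under stationarity, and for $m\ge2\ell$, the frequency of a word of length $\ell$ is unbiased with variance at most $4(\ell+\sum_{j\le m}\varphi(j))/m$. Together with~\eqref{eq:stop}, this shows that $\widehat P_m\to P$ in probability given $E$, uniformly over $P\in\cP$.

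Let $r_0(P)$ be the marginal of $P$. Suppose $r_{j-1}$ is a continuous map from $\cP$ to the strictly positive probability vectors. The maps $P\mapsto\E_P[r_{j-1}(\widehat P_m)\mid E]$ are continuous and converge uniformly to $r_{j-1}$. Hence, for some $m=m_j$, this map $s_j$ satisfies $s_j<2r_{j-1}$ in every coordinate. Then $r_j=2r_{j-1}-s_j$ is again a continuous map to the strictly positive probability vectors. By induction,
\[
r_0=\sum_{j\le J}2^{-j}s_j+2^{-J}r_J\quad\text{for all }J,\qquad\text{so}\qquad r_0=\sum_{j\ge1}2^{-j}s_j .
\]
On $E$, draw $j$ with probability $2^{-j}$, compute $\widehat P_{m_j}$, and draw a letter from $r_{j-1}(\widehat P_{m_j})$. Given $E$, this letter has law $r_0(P)$ for every $P\in\cP$. Let $T_{n+1}$ be the time of its next occurrence. Doing so for every $y$ completes the induction on $n$.
\end{proof}

\paragraph{Waiting time.}
Every exact rule is slow, even on an arm that has no dependence at all.

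\begin{theorem}[Lower bound]
\label{th:lower}
Suppose $\varphi(j)>0$ for all $j$. Consider any exact rule and any $n\ge2$.
\begin{enumerate}
\item[(i)] For every $p$ with $\min_ap_a>\eta$ there is $c_p>0$, depending only on $p$ and $\eta$, such that
\[
\limsup_{t\to\infty}\frac{\E_p[T_n\wedge t]}{\log t}\ge c_p\,\kappa_n .
\]
Consequently $\limsup_t\,t\,P_p(T_n>t)\ge c_p\kappa_n$, and $\E_pT_2=\infty$.
\item[(ii)] Suppose $\varphi(j)\ge\varphi_0j^{-\gamma}$ for all $j$, with $\varphi_0,\gamma>0$. There is $C'=C'(d,\eta,\varphi_0,\gamma)$ such that, for each $t\ge n^{C'}$, some $p\in\cS_\eta$ within $C/\sqrt n$ of the uniform law satisfies $\E_p[T_n\wedge t]\ge c\,n\log t$.
\end{enumerate}
\end{theorem}

The idea is to perturb $P_p$ by rare long bursts of another i.i.d.\ law $P_{p'}$. A run that starts inside a burst usually ends there, and returns a sample from $p'$. The effect on the output is nonlinear in $p'$, whereas exactness only allows a first-order effect that is linear in $p'$. The difference must be made up by runs that last long enough to meet a later burst.

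To build the perturbation, let $\nu$ be a law on $\A^m$ whose density with respect to $p^{\otimes m}$ lies in $[1/B,B]$, and let $\theta\le1/2$. Start from a background sequence of law $P_p$, and mark each $u\in\mathbb Z$ independently with probability $\theta$. Each mark $u$ writes an independent word of law $\nu$ on the sites $u+1,\dots,u+m$, with later marks overwriting earlier ones. Call the resulting stationary law $Q$.

\begin{lemma}
\label{lem:burst}
We have $\varphi_Q(1)\le3mB^3\theta$ and $\varphi_Q(m)=0$. Moreover, for all $t\ge0$ and $a\in\A$,
\[
|Q(X_{t+1}=a\mid X_1,\dots,X_t)-p_a|\le2mB^3\theta .
\]
\end{lemma}

\begin{proof}
Given the marks, the rewards in a finite interval have a density with respect to $P_p$ that is a product with one factor per mark. Each factor is a marginal density of $\nu$, so it lies in $[1/B,B]$. Adding a mark creates one factor and changes only the factor of the preceding mark. It therefore multiplies the density by at most $B^3$. By Bayes' formula, given the rewards in any finite interval, each site is marked with probability at most $B^3\theta/(1-\theta)\le2B^3\theta$.

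The reward $X_{t+1}$ is the background letter unless $(t-m,t]$ contains a mark. This gives the last claim. Unless $(t-m,t)$ contains a mark, $(X_i)_{i>t}$ equals the sequence built from the background and the marks $u\ge t$ alone, and that sequence is independent of $(X_i)_{i\le t}$. Hence $\varphi_Q(1)\le2mB^3\theta+m\theta$. The two sequences always agree from time $t+m$ on, so $\varphi_Q(m)=0$.
\end{proof}

Write $T=T_n$. For a set $G\subset\A^n$, put
\begin{gather*}
F=\one\{(Y_1,\dots,Y_n)\in G\},\qquad f(q)=q^{\otimes n}(G),\\
D_f(p',p)=f(p')-f(p)-\ip{\nabla f(p)}{p'-p},\qquad \chi(p',p)=\sum_a\frac{(p'_a-p_a)^2}{p_a}.
\end{gather*}

\begin{proposition}
\label{pr:burst}
Let $\min_ap_a>\eta$ and $p'\in\cS_\eta$. There is $s_0=s_0(p,\eta)$ with the following property. Let $m,s,H$ be positive integers, put $N=s^{120}$, and suppose that
\[
s\ge\max(s_0,m,n),\qquad m\,\chi(p',p)\le\log s,\qquad H\ge N^4,\qquad \varphi(m)\ge H^{-1/2}.
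\]
If an exact rule satisfies $P_p(T>t)\le t^{-5/6}$ for $N\le t\le H$, then
\begin{equation}
\label{eq:burst}
\E_p[F\cdot(T\wedge N)]\ \ge\ m\,D_f(p',p)-\E_{p'}[T\wedge m]-1 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Choice of $Q$.} The density $\ell$ of $p'^{\otimes m}$ with respect to $p^{\otimes m}$ has second moment $(1+\chi)^m\le s$. Clipping it to $[s^{-4},s^4]$ changes it by at most $(1+s)s^{-4}$ in $L^1$. Normalize the clipped density to obtain $\nu$. Then $\nu$ is within $2s^{-3}$ of $p'^{\otimes m}$ in total variation, and we may take $B=2s^4$.

Put $\varepsilon=H^{-1/2}$ and $\theta=s^{-14}\varepsilon$. For $s_0$ large we have $3mB^3\theta\le\eta\varepsilon$. Since $\varepsilon\le\varphi(m)$, Lemma~\ref{lem:burst} gives $\varphi_Q\le\varphi$. If $\nu_i$ is the law of the $i$th letter under $\nu$, the marginal of $Q$ is
\[
q=p+\theta\sum_{i=1}^m(1-\theta)^{i-1}(\nu_i-p)=p+\theta m(p'-p)+O(\theta ms^{-3}+\theta^2m^2).
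\]
It lies in $\cS_\eta$ for $s_0$ large, so $Q\in\cP$. The first and second derivatives of $f$ are $O(n)$ and $O(n^2)$. Exactness therefore gives
\begin{equation}
\label{eq:exact}
\E_QF-\E_pF=f(q)-f(p)=\theta m\ip{\nabla f(p)}{p'-p}+O(\theta/s).
\end{equation}
We now bound the left side from below.

\emph{Short runs.} Let $F_N=F\one\{T\le N\}$. Only the marks $u\in(-m,N)$ affect it. Write $\E^u$ for the expectation when $u$ is the only mark. Then
\[
\E_QF_N-\E_pF_N=\theta\sum_{-m<u<N}(\E^uF_N-\E_pF_N)+O(\theta^2N^2),
\]
and $\theta N^2\le1/s$. For $u\ge1$ the two laws agree on $\F_u$, so the summand is at least $-\E_p[F\one\{T>u\}]$. For $u\le0$, the first $u+m$ rewards have a law within $2s^{-3}$ of their law under $P_{p'}$. The summand is then at least $f(p')-P_{p'}(T>u+m)-2s^{-3}-f(p)$. Summing over $u$,
\begin{equation}
\label{eq:short}
\E_QF_N-\E_pF_N\ge\theta\Big(m\big(f(p')-f(p)\big)-\E_{p'}[T\wedge m]-\E_p[F\cdot(T\wedge N)]-C/s\Big).
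\end{equation}

\emph{Long runs.} Let $M_t$ be the density of $Q$ with respect to $P_p$ on $\F_t$. It is a $P_p$-martingale, and $|M_t/M_{t-1}-1|\le\varepsilon$ by Lemma~\ref{lem:burst}. Thus $\E_pM_t^4\le(1+11\varepsilon^2)^t\le e^{11}$ for $t\le H$. The inequalities of Burkholder and Minkowski then give $\|M_t-1\|_4\le C\varepsilon\sqrt t$ for $t\le H$. For $t=2^iN<H$ and $t'=2t\wedge H$, H\"older's inequality gives
\[
\big|\E_p[F\,(M_{t'}-1)\one\{t<T\le t'\}]\big|\le C\varepsilon\sqrt t\;P_p(T>t)^{3/4}\le C\varepsilon t^{-1/8}.
\]
Also $P_p(T>H)\le\varepsilon H^{-1/3}$. Summing over $i$,
\begin{equation}
\label{eq:long}
\E_Q[F-F_N]-\E_p[F-F_N]\ge-C\varepsilon N^{-1/8}=-C\theta/s .
\end{equation}
Add \eqref{eq:short} and \eqref{eq:long}, compare with \eqref{eq:exact}, and divide by $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) We may assume that the limit superior is finite. Markov's inequality then gives $P_p(T>t)\le t^{-5/6}$ for all large $t$. Fix $G$ and $p'\ne p$. For large $s$, apply Proposition~\ref{pr:burst} with $m=\lfloor\log s/\chi(p',p)\rfloor$ and $H$ large enough. This is possible because $\varphi(m)>0$. Since $\E_{p'}[T\wedge m]=o(m)$, we obtain
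\begin{equation}
\label{eq:each}
\liminf_{s\to\infty}\frac{\E_p[F\cdot(T\wedge s^{120})]}{\log s}\ge\frac{D_f(p',p)}{\chi(p',p)} .
\end{equation}
These inequalities can be added over disjoint sets $G$, with a different $p'$ for each set.

Let $G$ be the set of words with histogram $h$, and take $p'=h/n$, assuming that it lies in $\cS_\eta$. Put $z=z_h(p)$. A direct computation gives $\ip{\nabla f_h(p)}{p'-p}=n\chi f_h(p)$, and $n\chi\le z^2/\eta$. By~\eqref{eq:multi},
\[
D_{f_h}(p',p)\ge f_h(h/n)\big(1-(1+z^2/\eta)e^{-z^2/2}\big)\ge cn^{-d/2}
\]
as soon as $z\ge z_0(\eta)$. The right side of~\eqref{eq:each} is then at least $cn^{2-d/2}/|h-np|^2$.

Sum this over the histograms with $z_0\sqrt n\le|h-np|\le\delta n$, where $\delta=\min_ap_a-\eta$. They are the points of a $d$-dimensional lattice in an annulus. For large $n$, the sum is at least a constant times
\[
n^{2-d/2}\int_{z_0\sqrt n}^{\delta n}r^{d-3}\,dr\ \ge\ c_p\kappa_n .
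\]
For each of the finitely many remaining $n\ge2$, take $G=\{(a,\dots,a)\}$ and $p'_a\ne p_a$. The right side of~\eqref{eq:each} is positive by strict convexity of $x\mapsto x^n$.

(ii) Let $p$ be uniform. We first find $G$ and $p'$ with $D_f(p',p)\ge c_0$ and $\chi(p',p)\le C_0/n$, for constants $c_0,C_0$. For bounded $n$, use the choice just made. For large $n$, fix letters $a\ne a'$ and take $p'=p+zn^{-1/2}(e_a-e_{a'})$. Let $G$ be the set of words containing $a$ at least $np_a+z\sqrt n/2$ times. Hoeffding's inequality bounds both $f(p)$ and $1-f(p')$ by $e^{-z^2/2}$. Cauchy--Schwarz gives $\ip{\nabla f(p)}{p'-p}\le(f(p)\,n\chi)^{1/2}$, and $n\chi=2(d+1)z^2$. So $D_f\ge1/2$ when $z$ is a large constant.

Take $H=t$, $s=\lfloor t^{1/480}\rfloor$ and $m=\lfloor n\log s/C_0\rfloor$. If $t\ge n^{C'}$ with $C'$ large, the four displayed conditions of Proposition~\ref{pr:burst} hold, and $m\ge\max(2/c_0,\,cn\log t)$. If $\E_p[T\wedge t]>s$, we are done because $s\ge m$. Otherwise $P_p(T>i)\le s/i\le i^{-5/6}$ for $N\le i\le t$. Then \eqref{eq:burst} gives $\E_p[T\wedge t]+\E_{p'}[T\wedge t]\ge c_0m/2$.
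\end{proof}

\paragraph{Discussion.}
\begin{description}
\item[Finitely dependent case.] If $\varphi(b+1)=0$, ignoring $b$ rewards after each kept one is exact. Hence an exact rule with finite mean waiting times exists if and only if $\varphi$ eventually vanishes.
\item[Fast mixing case.] Theorem~\ref{th:lower}(i) holds however fast a positive $\varphi$ decays. The finite expected times known for Markov chains~\cite{LW95,PW98} therefore do not extend to geometrically mixing arms.
\item[Prior knowledge.] Neither hypothesis of Theorem~\ref{th:exist} can be dropped. No rule is exact for all rates $\varphi$ at once, and no rule is exact for a geometric rate if $\eta=0$ (Proposition~\ref{pr:needed}, Appendix).
\end{description}

\section{$\Lambda<\infty$: A Rule with Optimal Waiting Time}
\label{sec:optimal}

\subsection{Hypothesis and result}

We now assume that $\varphi$ is summable, as in most of~\cite{AR14}.

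\begin{theorem}[Upper bound]
\label{th:upper}
For every $n\ge2$ there is an exact rule such that
\[
P(T_n>t)\le\frac{C\Lambda\kappa_n}{t}\qquad\text{for all }P\in\cP\text{ and }t\ge1 .
\]
\end{theorem}

For positive summable $\varphi$, Theorems~\ref{th:lower} and~\ref{th:upper} together give
\[
c\,\kappa_n\ \le\ \inf_{\text{exact rules}}\ \sup_{P\in\cP}\ \limsup_{t\to\infty}\ t\,P(T_n>t)\ \le\ C\Lambda\,\kappa_n .
\]

\subsection{Multinomial estimates and algorithm}

We first produce a histogram with law $(f_h(p))_h$, where $p$ is the unknown marginal. The proof of Theorem~\ref{th:lower} suggests that, after $t$ pulls, the probability held back from each histogram $h$ should be of order $A_h/t$, where
\[
A_h(x)=\frac{n^{1-d/2}}{1+z_h(x)^2}.
\]
The following estimates are proved in the Appendix.

\begin{lemma}
\label{lem:multi}
Let $p\in\cS_\eta$, $x\in\cS_{\eta/2}$ and $r=\sqrt n\,|x-p|$. Then $\sum_hA_h(x)\le C\kappa_n$, and for every $h$:
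\begin{enumerate}
\item[(a)] $nf_h(x)\le CA_h(x)\,e^{-z_h(x)^2/8}$;
\item[(b)] $|\nabla f_h(p)|\le Cnf_h(p)$ and $|\nabla f_h(p)|^2\le Cf_h(p)A_h(p)$;
\item[(c)] $f_h(x)-f_h(p)-\ip{\nabla f_h(p)}{x-p}\le CA_h(p)\,|x-p|^2$;
\item[(d)] $A_h(p)\le2(1+r^2)A_h(x)$ and $f_h(x)\le f_h(p)\exp\big((z_h(x)+r)r/\eta\big)$.
\end{enumerate}
\end{lemma}

Let $\Gamma\ge1$ be a constant to be chosen, and put $m_j=2^j\lceil\Gamma\Lambda n\rceil$. For a word $w$ of length $m_j$, let $\bar x(w)$ be its empirical distribution and $x(w)$ the Euclidean projection of $\bar x(w)$ on $\cS_{\eta/2}$. Define
\[
g_j(w,h)=f_h(x(w))-\frac{\Gamma\Lambda}{m_j}A_h(x(w)),
\qquad
\delta_j=1\wedge\frac{C_1\Gamma\Lambda\kappa_n}{m_j}.
\]
Here $C_1$ is large enough that $\sum_hA_h\le C_1\kappa_n$ and $2n\le C_1\kappa_n$. In particular $\delta_0=1$.

We define nonnegative vectors $\pi_j(w,\cdot)$ of total mass $1-\delta_j$, starting from $\pi_0=0$. For $j\ge1$, split $w$ into its halves $w',w''$ and put
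\[
\bar\pi_j(w,\cdot)=\tfrac12\big(\pi_{j-1}(w',\cdot)+\pi_{j-1}(w'',\cdot)\big).
\]
This vector has mass $1-\delta_{j-1}\le1-\delta_j$. The coordinatewise maximum of $\bar\pi_j$ and $g_j$ has mass at least $1-\delta_j$. Let $\pi_j(w,\cdot)$ be the point of mass $1-\delta_j$ on the segment between these two vectors. Thus
\begin{equation}
\label{eq:sandwich}
\bar\pi_j\le\pi_j\le\max(\bar\pi_j,g_j).
\end{equation}

\begin{algorithm}[t]
\caption{\label{alg:exact}Keeping $n$ exactly independent rewards}
\begin{algorithmic}
\State Draw $J\ge1$ with $\Pr(J=j)=\delta_{j-1}-\delta_j$.
\State Read $w=(X_1,\dots,X_{m_J})$, keeping none of these rewards.
\State Draw a histogram $h$ with probability $\big(\pi_J(w,h)-\bar\pi_J(w,h)\big)/(\delta_{J-1}-\delta_J)$.
\State Draw $(y_1,\dots,y_n)$ uniformly among the words with histogram $h$.
\For{$i=1,\dots,n$}
\State Pull until the reward equals $y_i$, and keep that reward.
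\EndFor
\end{algorithmic}
\end{algorithm}

The rule is Algorithm~\ref{alg:exact}. Nested approximations along growing sample sizes come from the theory of Bernoulli factories~\cite{NP05,LKPR11}. Comparing a sample with its two halves at a random level is a device of unbiased Monte Carlo~\cite{BG15}. Nacu and Peres can average over all subsamples of half the size, because their input is exchangeable. Stationarity only permits shifts, and the two halves of a word may look very different. So $g_j$ need not dominate $\bar\pi_j$, and a histogram may receive too much mass. We must show that this excess never raises its expected mass above $f_h(p)$.

\subsection{Waiting time analysis}

\begin{proposition}
\label{pr:domination}
If $\Gamma=\Gamma(d,\eta)$ is large enough, then $\E_P\,\pi_j(X_1\cdots X_{m_j},h)\le f_h(p)$ for all $j$, all $h$, and all $P\in\cP$ with marginal $p$.
\end{proposition}

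The excess obeys a recursion of sums and maxima on a binary tree, similar to that of Derrida and Retaux~\cite{DR14}. We control it by conditional exponential moments.

\begin{proof}
Fix $h$ and $P$, and abbreviate $f=f_h(p)$, $A=A_h(p)$, $b=\nabla f_h(p)$. Put
\[
\lambda=\frac{c_1}{\Lambda A},\qquad v_j=\frac{\lambda m_jf}{2}.
\]
We will choose $c_1\le1$ small and then $\Gamma$ large. The constants $C$ below depend on neither. For a word $w$ of length $m_j$, let $S(w)=m_j(\bar x(w)-p)$ and
\[
Z_j(w)=m_j\big(\pi_j(w,h)-f\big)-\ip b{S(w)},\qquad
G_j(w)=m_j\big(g_j(w,h)-f\big)-\ip b{S(w)} .
\]
By~\eqref{eq:sandwich}, either $Z_j(w)=Z_{j-1}(w')+Z_{j-1}(w'')$, or else $g_j(w,h)>0$ and $Z_j(w)\le G_j(w)$.

Evaluate these functions at $w=(X_{t+1},\dots,X_{t+m_j})$. Let $\alpha_j$ and $\beta_j$ be the suprema over $t$ of the essential suprema of
\[
\E[e^{\lambda Z_j}\mid\F_t]\qquad\text{and}\qquad\E[e^{\lambda G_j}\one\{g_j>0\}\mid\F_t],
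\]
respectively. Conditioning on the first half of the word gives
\begin{equation}
\label{eq:rec}
\alpha_j\le\alpha_{j-1}^2+\beta_j .
\end{equation}

\emph{The initial term.} Since $\pi_0=0$, Lemma~\ref{lem:hoeffding} and Lemma~\ref{lem:multi}(b) give
\[
\log\alpha_0\le-\lambda m_0f+C\Lambda\lambda|b|+C\Lambda m_0\lambda^2|b|^2
\le-\lambda m_0f\,(1-C/\Gamma-Cc_1).
\]
Hence $\alpha_0\le e^{-v_0}$ for $c_1$ small and $\Gamma$ large.

\emph{The terms $\beta_j$.} Write $x=x(w)$, $\bar x=\bar x(w)$, and
\[
W^2=\frac{|S(w)|^2}{\Lambda m_j},\qquad \sigma=\frac{m_j}{\Lambda n}\ge\Gamma,\qquad r=\sqrt n\,|x-p| .
\]
Projection gives $|x-p|\le|\bar x-p|$, so $r^2\le W^2/\sigma$. Also $x=\bar x$ unless $|\bar x-p|>\eta/2$, so $|x-\bar x|\le(2/\eta)|\bar x-p|^2$. Parts (a) and (b) of Lemma~\ref{lem:multi} give $|b|\le CA$. Parts (c) and (d) then yield
\begin{equation}
\label{eq:G}
G_j\le CA\,m_j|\bar x-p|^2-\tfrac12\Gamma\Lambda A(1-r^2)\le\Lambda A\,(CW^2-\Gamma/2).
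\end{equation}

Suppose $g_j(w,h)>0$. Then $\sigma nf_h(x)/A_h(x)>\Gamma\ge1$. By (a), $z_h(x)^2\le8\log(C\sigma)\le C\sigma$, and so $z_h(x)\,r\le CW$. By (d),
\[
1<\frac{\sigma nf_h(x)}{A_h(x)}\le\frac{\sigma nf}{A}\cdot2e^{CW+CW^2/\Gamma}=\frac{4v_j}{c_1}\,e^{CW+CW^2/\Gamma}.
\]
Squaring, we conclude that in all cases
\[
\one\{g_j>0\}\le16\,c_1^{-2}(1\wedge v_j)^2\,e^{CW+CW^2/\Gamma}.
\]
Multiply this by $e^{\lambda G_j}$, which is at most $e^{Cc_1W^2-c_1\Gamma/2}$ by~\eqref{eq:G}. For $c_1$ small and $\Gamma$ large, the second inequality of Lemma~\ref{lem:hoeffding} gives $\beta_j\le Cc_1^{-2}e^{-c_1\Gamma/2}(1\wedge v_j)^2$. Fix $c_1$, and take $\Gamma$ so large that
\begin{equation}
\label{eq:beta}
\beta_j\le(1\wedge v_j)^2/16 .
\end{equation}

\emph{Induction.} Let $\zeta(v)=(1+v)/(1+2v)$. Then $e^{-v}\le\zeta(v)\le1$ and
\[
\zeta(2v)-\zeta(v)^2=\frac{v^2(3+4v)}{(1+4v)(1+2v)^2}\ge\frac{v^2}{(1+2v)^2}\ge\frac{(1\wedge2v)^2}{16}.
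\]
Since $v_j=2v_{j-1}$, inequalities \eqref{eq:rec} and \eqref{eq:beta} give $\alpha_j\le\zeta(v_j)\le1$ for all $j$. Jensen's inequality yields $\E Z_j\le0$. As $\E S=0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By stationarity, $\E\bar\pi_j=\E\pi_{j-1}$. Algorithm~\ref{alg:exact} therefore draws $h$ with probability
\[
\sum_{j\ge1}\big(\E\pi_j(\cdot,h)-\E\pi_{j-1}(\cdot,h)\big)=\lim_j\E\pi_j(\cdot,h)\le f_h(p).
\]
Both sides sum to one over $h$, so equality holds for every $h$. Hence $(y_1,\dots,y_n)$ has law $p^{\otimes n}$.

From $\Pr(J>j)=\delta_j$ we get $\Pr(m_J>t)\le C\Lambda\kappa_n/t$. By Lemma~\ref{lem:hoeffding}, a prescribed letter appears within the next $\lceil C\Lambda\rceil$ pulls with conditional probability at least $1/2$. The final loop thus takes at most $C\Lambda n$ pulls in expectation, and Markov's inequality gives the stated tail. Theorem~\ref{th:exist} extends $T_1,\dots,T_n$ to an exact rule.
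\end{proof}

\subsection{Regret analysis}

Consider $K$ independent rested arms in $\cP$, each with its own exact rule and its own auxiliary randomness. Whenever a given bandit algorithm requests arm $k$, the agent pulls that arm until a reward is kept, and hands this reward over. The algorithm then faces exactly an i.i.d.\ bandit with the stationary marginals. All pulls count towards the regret
\[
\regret(t)=\sum_k\Delta_k\,\E\tau_k(t),
\]
where $\Delta_k$ is the gap between the best mean and that of arm $k$, and $\tau_k(t)$ counts the pulls of arm $k$ among the first $t$.

This reduction applies to any $[0,1]$-valued rewards, including block rewards $\psi_m$ as in~\cite{AR14}. It suffices to replace a reward $x$ by a fresh random bit of mean $(1+x)/3$. The mixing coefficients do not increase, the gaps are divided by three, and we may take $d=1$ and $\eta=1/3$.

\begin{theorem}[Regret under exact independence]
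\label{th:regret}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\varphi(j)>0$ for all $j$. Let arm $k$ be suboptimal and i.i.d., with all letter probabilities above $\eta$. If the algorithm a.s.\ requests it infinitely often, as UCB does, then $\limsup_t\regret(t)/\log t=\infty$ for any choice of exact rules.
\item[(ii)] Let $\varphi(j)=\varphi_0j^{-\gamma}$ with $\varphi_0>0$ and $\gamma>1$. Consider two $\{0,1\}$-valued arms with gap at least $\Delta$, where $0<\Delta<1/2-\eta$. Given the horizon $t$, let the agent keep $n=\lceil4\Delta^{-2}\log t\rceil$ rewards from each arm in turn, and then commit to the better empirical mean. With the best exact rules, which may depend on $t$, the worst-case regret is $\Theta(\log^2t)$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $n\ge2$. For $y\in\A^{n-1}$, let $W(y)$ be the number of pulls that the other arms would receive before the $n$th request for arm $k$, if its first $n-1$ kept rewards were $y$. This variable is independent of arm $k$ and of its rule. It is a.s.\ finite, because $y$ has positive probability. With $W=\max_yW(y)$, we have $\tau_k(t)\ge T_n\wedge(t-W)$. Hence
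\[
\E\tau_k(2t)\ge\Pr(W\le t)\,\E[T_n\wedge t].
\]
By Theorem~\ref{th:lower}(i), the limit superior is at least $c_p\Delta_k\kappa_n$, where $p$ is the marginal of arm $k$. Let $n\to\infty$.

(ii) With the rule of Theorem~\ref{th:upper}, $\E[T_n\wedge t]\le C\Lambda n\log t$. Hoeffding's inequality bounds the probability of a wrong commitment by $e^{-n\Delta^2/2}\le t^{-2}$. This gives the upper bound. For the lower bound, give the first arm the law supplied by Theorem~\ref{th:lower}(ii), whose mean is $1/2+o(1)$, and give the second arm mean $1-\eta$. For large $t$ the gap is at least $\Delta$, and the regret is at least $c\Delta n\log t$.
\end{proof}

\section{Restless $\varphi$-mixing arms}
\label{sec:restless}

A restless arm evolves whether or not it is pulled. As observed in~\cite{AR14}, the agent can then weaken dependence at no cost, by playing other arms for a while. One might expect that long waits, with few pulls, would avoid Theorem~\ref{th:lower}. They do not make the expected cost finite.

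A \emph{restless rule} decides at each time, from the rewards it has observed so far, whether to pull the arm. It observes only the rewards that it pulls, and can keep only those. Other arms, independent of this one, count as auxiliary randomness. Exactness is defined as before. Theorems~\ref{th:exist} and~\ref{th:upper} provide exact restless rules, which pull at every step.

\begin{theorem}
\label{th:restless}
Suppose $\varphi(j)>0$ for all $j$. For every exact restless rule and every $p\in\cS_\eta$, the number of pulls up to time $T_2$ has infinite mean under $P_p$.
\end{theorem}

\begin{proof}
Let $\cL$ be the set of pull times up to $T_2$, and suppose that its size has finite mean under $P_p$. Choose a letter $a$ and $p'\in\cS_\eta$ with $p'_a\ne p_a$. Let $F=\one\{Y_1=Y_2=a\}$ and $f(q)=q_a^2$.

Fix $m$ and build $Q$ with $\nu=p'^{\otimes m}$ and $B=\eta^{-m}$. Its marginal is $p+(1-(1-\theta)^m)(p'-p)$. By Lemma~\ref{lem:burst}, $Q\in\cP$ for small $\theta$. Hence, as $\theta\to0$,
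\[
\E_QF=f(p)+\theta m\ip{\nabla f(p)}{p'-p}+o(\theta).
\]
Let $Q^-$ be obtained by erasing the marks $u\ge1$. Only the marks in $(-m,0]$ then matter. As in the proof of~\eqref{eq:short},
\[
\E_{Q^-}F\ge f(p)+\theta\Big(m\big(f(p')-f(p)\big)-\E_{p'}[T_2\wedge m]\Big)-O(\theta^2).
\]

Run the rule on both sequences with the same auxiliary randomness. The runs agree unless some mark $u\ge1$ writes on a site pulled by the $Q^-$ run. If there is no mark in $(-m,0]$, that run sees only the background. A union bound shows that this case contributes at most $\theta\,\E_p\sum_{i\in\cL}(i\wedge m)$ to the probability of disagreement.

Each other pattern of marks in $(-m,0]$ has probability at most $\theta$. Given the pattern, the law of $(X_i)_{i\ge1}$ under $Q^-$ does not depend on $\theta$ and is absolutely continuous with respect to $P_p$. The run thus makes finitely many pulls a.s., and these patterns contribute $o(\theta)$.

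Combine the three estimates, divide by $\theta m$, and let $\theta\to0$. This gives
\[
(p'_a-p_a)^2=D_f(p',p)\le\E_{p'}\Big[\frac{T_2}{m}\wedge1\Big]+\E_p\sum_{i\in\cL}\Big(\frac im\wedge1\Big).
\]
The right side tends to $0$ as $m\to\infty$ by dominated convergence, which is a contradiction.
\end{proof}

\section{Conclusion}

Ignoring rewards can make a $\varphi$-mixing arm of unknown law exactly i.i.d. For positive summable rates, the optimal tail of the cost of $n$ rewards is of order $\kappa_n/t$, and the growth of $\kappa_n$ depends on the number of reward values. The mean cost is infinite for both rested and restless arms. Approximate independence allows logarithmic regret~\cite{AR14}, whereas an algorithm that keeps exploring through exact rules cannot have it.

Three questions remain. The rule of Theorem~\ref{th:upper} is tuned to $n$, and we do not know whether one rule attains the optimal order for all $n$ at once. We have no upper bound on the tail when $\Lambda=\infty$. Finally, in the restless case we have not determined how the tail of the number of pulls depends on $n$.

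\begin{thebibliography}{99}

\bibitem{AR14} J.~Audiffren and L.~Ralaivola. Stationary mixing bandits. arXiv:1406.6020, 2014.

\bibitem{Yu94} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22:94--116, 1994.

\bibitem{AR15} J.~Audiffren and L.~Ralaivola. Cornering stationary and restless mixing bandits with Remix-UCB. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{GK19} S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless bandit problem. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{ZBC19} O.~Zadorozhnyi, G.~Blanchard and A.~Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.

\bibitem{AGT92} S.~Asmussen, P.~W. Glynn and H.~Thorisson. Stationarity detection in the initial transient problem. \emph{ACM Trans. Model. Comput. Simul.}, 2:130--157, 1992.

\bibitem{LW95} L.~Lov\'asz and P.~Winkler. Exact mixing in an unknown Markov chain. \emph{Electron. J. Combin.}, 2:R15, 1995.

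\bibitem{PW98} J.~G. Propp and D.~B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. \emph{J. Algorithms}, 27:170--217, 1998.

\bibitem{KO94} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.

\bibitem{NP05} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115, 2005.

\bibitem{Rio00} E.~Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. \emph{C. R. Acad. Sci. Paris S\'er. I}, 330:905--908, 2000.

\bibitem{LKPR11} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos and G.~O. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures Algorithms}, 38:441--452, 2011.

\bibitem{BG15} J.~H. Blanchet and P.~W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Proc. Winter Simulation Conference}, 2015.

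\bibitem{DR14} B.~Derrida and M.~Retaux. The depinning transition in presence of disorder: a toy model. \emph{J. Stat. Phys.}, 156:268--290, 2014.

\end{thebibliography}

\appendix

\section{Appendix}

\begin{proposition}
\label{pr:needed}
(i) No rule is exact on $\cP(\varphi,\eta)$ for all $\varphi$ simultaneously. (ii) If $\varphi(j)=\rho^j$ with $0<\rho<1$, no rule is exact on $\cP(\varphi,0)$.
\end{proposition}

Part (i) is in the spirit of the negative results of~\cite{AGT92}.

\begin{proof}
(i) Take $p,p'\in\cS_\eta$ with $p_a\ne p'_a$. Let a hidden stationary two-state chain switch state with probability $\varepsilon$ at each step, and emit from $p$ or $p'$ according to its state. The arm is $\varphi$-mixing, with marginal $(p+p')/2$. Put $E_t=\{Y_1=Y_2=a,\ T_2\le t\}$. Exactness gives
\[
\Big(\frac{p_a+p_a'}{2}\Big)^2\ge(1-\varepsilon)^t\,\frac{P_p(E_t)+P_{p'}(E_t)}{2}.
\]
Let $\varepsilon\to0$ and then $t\to\infty$. The right side tends to $(p_a^2+p_a'^2)/2$, contradicting strict convexity.

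(ii) Fix letters $a\ne a'$. Exactness under the uniform i.i.d.\ law gives a finite word $w$ during which the rule keeps $Y_1=Y_2=a$ with positive probability. Let a hidden stationary chain move from $0$ to $1$ with probability $\theta<\rho$, and stay at $1$ with probability $\rho$. It emits $a'$ in state $0$ and a uniform letter in state $1$. Its second eigenvalue is $\rho-\theta$, so the arm belongs to $\cP(\varphi,0)$. The word $w$ has probability at least $c\theta$, while the letter $a$ has probability at most $C\theta$, with constants depending on $w$ and $\rho$. Exactness would give $\theta=O(\theta^2)$ as $\theta\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hoeffding}}

Put $\xi_i=\ip b{e_{X_{\tau+i}}-p}$. Then $|\xi_i|\le2|b|$, and~\eqref{eq:stop} gives $\sum_{j\ge1}|\E[\xi_{i+j}\mid\F_{\tau+i}]|\le\Lambda|b|$ for $i\ge0$. Observe the martingale $\E[\ip bS\mid\F_{\tau+i}]$ every $\lceil\Lambda\rceil$ steps. Its initial value is at most $\Lambda|b|$. It has at most $2m/\Lambda$ increments, each bounded by $2\lceil\Lambda\rceil|b|+2\Lambda|b|\le6\Lambda|b|$. Hoeffding's lemma gives the bound $\exp(\Lambda|b|+36\Lambda m|b|^2)$, which is the first inequality.

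Since $m\ge\Lambda$, this bound is at most $\exp(1+37\Lambda m|b|^2)$. Integrate it over a centered Gaussian vector $b$ with covariance $I/(148\Lambda m)$. This gives $\E[e^{|S|^2/(296\Lambda m)}\mid\F_\tau]\le C$. Jensen's inequality reduces the bound to $2$, at the cost of a smaller constant in the exponent. \qed

\section{Proof of Lemma~\ref{lem:multi}}

For $R\ge1$, at most $CR^d$ histograms lie within distance $R$ of $nx$, and all of them lie within distance $2n$. Summing over dyadic shells,
\[
\sum_hA_h(x)\le Cn^{2-d/2}\sum_{\substack{R=2^i\sqrt n\le4n\\ i\ge0}}R^{d-2}\le C\kappa_n .
\]

Now fix $h$ and drop it from the notation. On $\cS_{\eta/2}$ we have
\begin{equation}
\label{eq:gauss}
f\le Cn^{-d/2}e^{-z^2/4}.
\end{equation}
If $h/n\in\cS_{\eta/4}$, this follows from~\eqref{eq:multi}. Otherwise $z^2\ge n\eta^2/16$, and it follows from $f\le e^{-z^2/2}$. Inequality~\eqref{eq:gauss} implies (a).

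For a vector $u$ with zero sum,
\[
\partial_u\log f(x)=\sum_a\frac{(h_a-nx_a)u_a}{x_a},\qquad
\partial_u^2\log f(x)=-\sum_a\frac{h_au_a^2}{x_a^2}.
\]
Using (a), we get on $\cS_{\eta/2}$
\begin{equation}
\label{eq:deriv}
|\nabla f|\le C\sqrt n\,zf\le CA/\sqrt n,\qquad\|\nabla^2f\|\le Cn(1+z^2)f\le CA .
\end{equation}
Since $z\le\sqrt{2n}$ and $nz^2f\le CA$, part (b) follows.

For (c), suppose first that $r\le(1+z(p))/2$. On the segment from $p$ to $x$ we then have $1+z\ge(1+z(p))/2$, and so $A\le8A(p)$. Taylor's formula and~\eqref{eq:deriv} give the claim. Suppose next that $r>(1+z(p))/2$. Then
\[
A(p)|x-p|^2=\frac{n^{-d/2}r^2}{1+z(p)^2}\ge\frac{n^{-d/2}}4\ge cf(x)
\]
by~\eqref{eq:gauss}. Also $|x-p|\ge1/(2\sqrt n)$, so~\eqref{eq:deriv} gives $|\nabla f(p)|\,|x-p|\le CA(p)|x-p|^2$. This proves (c).

For (d), the triangle inequality gives $1+z(x)^2\le2(1+z(p)^2)(1+r^2)$. Finally, concavity of $\log f$ gives
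\[
\log\frac{f(x)}{f(p)}\le\sum_a\frac{(h_a-np_a)(x_a-p_a)}{p_a}\le\frac{z(p)\,r}{\eta}\le\frac{(z(x)+r)\,r}{\eta}.
\]
This completes the proof. \qed

\end{document}
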